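\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\SSS}{\mathcal S}
\newcommand{\NN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Poisson Statistics for the Many-Body Levels\\ of the Alloy-type Anderson Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-interacting fermions in a cube of $\Z^d$ with $N$ sites. The random potential is a mixture of two normal laws. Its weights and variances are arbitrary and fixed, while the distance between the two means grows like a power of $N$, as in the alloy-type random energy model of Molchanov and Panov. The many-body levels are the subset sums of the eigenvalues of the Anderson Hamiltonian. We prove that the empirical spacing statistics of the lowest $r$ levels, in the whole Fock space or at fixed particle number, are those of independent energies whenever $r\ge \exp(N^\gamma)$, with an explicit $\gamma<1$. The result holds in every dimension and uses no localisation. In particular, it covers parameters for which the alloy is expected to be a metal. The one-component Anderson model is not covered; for it we reduce the statement to a single non-resonance estimate.
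\end{abstract}

\noindent\textbf{Keywords:} random energy model; normal mixtures; Anderson Hamiltonian; free fermions; Poisson statistics; non-resonance.

\section{Introduction}

The object of this paper is the family of random sums
\begin{equation}\label{ES}
E_S=\sum_{i\in S}\lambda_i,\qquad S\subset\{1,\dots,N\},
\end{equation}
where $\lambda_1<\dots<\lambda_N$ are the eigenvalues of the Anderson Hamiltonian $H=\Delta+V$ on the cube $Q_n=[-n,n]^d\cap\Z^d$, and $N=|Q_n|$. Here $\Delta$ is the adjacency operator of $Q_n$, and the potentials $V_x$ are independent with law
\begin{equation}\label{law}
(1-p)\,\NN(0,\sigma_0^2)+p\,\NN(a_n,\sigma_1^2).
\end{equation}
The parameters $p\in(0,1)$ and $\sigma_0,\sigma_1>0$ are fixed. For $p=1/2$, $\sigma_0=1$ and $a_n=a\sqrt n$, this is the law of the alloy-type random energy model (REM) of Molchanov and Panov \cite{MP}. In that model, as in Derrida's original one \cite{Der}, exponentially many energy levels are \emph{assumed} to be independent. Molchanov and Panov motivate it by the Anderson Hamiltonian, and identify the dependence of the eigenvalues as the main obstacle. An Anderson Hamiltonian acquires exponentially many levels when it is filled with fermions, and these levels are the sums \eqref{ES}. We ask whether they behave like the levels of a REM.

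For energies that are linear in independent couplings, this question is the local REM conjecture of Bauke and Mertens \cite{BM}. Without hopping, \eqref{ES} is essentially the number partitioning problem. For that problem Poisson statistics were proved by Borgs, Chayes and Pittel \cite{BCP} and by Borgs, Chayes, Mertens and Nair \cite{BCMN1,BCMN2}. Bovier and Kurkova \cite{BK} treated classical spin glasses, and Concetti and Franchini \cite{CF} treated randomly thinned linear models.

For free fermions, Poisson statistics are expected by analogy with the Berry--Tabor conjecture \cite{BT}. Cunden, Maltsev and Mezzadri \cite{CMM} gave heuristic and numerical arguments and left the proof open. The rigorous results for quantum systems that are closest to ours rest on localisation. They are the theorems of Molchanov \cite{Mol} and Minami \cite{Min} for one particle, and that of De Roeck and Hannani \cite{DH} for the interacting quantum sun model. In \eqref{ES} the difficulty is that the spacing is exponentially small, while the $\lambda_i$ are nonlinear functions of only $N$ random variables, with eigenfunctions about which almost nothing is known.

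Our aim is to prove Poisson statistics for \eqref{ES} without localisation. We assume that, for some fixed $b\in(0,1]$ and all large $n$,
\begin{equation}\label{split}
N^{b}\le |a_n|\le N^{1/b}.
\end{equation}
This includes $a_n=a\sqrt n$ with $a\ne0$. We show that, for every $d,p,\sigma_0,\sigma_1$, the lowest $r$ levels have Poisson spacing statistics as soon as $r\ge\exp(N^\gamma)$, where $\gamma=\gamma(d,b)<1$. The statistics are averaged over the rank of the level. The proof has two spectral ingredients. The first is a lower bound for the Jacobian of the map $V\mapsto\lambda$. The second is a non-resonance estimate for signed sums of slightly more than $N^{1-1/d}$ eigenvalues. It comes from the alloy structure: atoms of one species, enclosed by atoms of the other, act as weakly coupled probes of the whole spectrum.

Section~\ref{sec:model} describes the many-body problem. Section~\ref{sec:crit} contains a criterion for Poisson statistics, and Section~\ref{sec:main} the main results. The proofs are in Section~\ref{sec:proofs}. The results quoted from the literature are stated in Appendix~\ref{app}.

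\section{Many-body Anderson problem}\label{sec:model}

The second quantisation of $H$ is the operator $\sum_{x,y}H_{xy}c_x^*c_y$ on the fermionic Fock space. Its eigenvalues are the numbers $E_S$. A \emph{sector} $\mathcal F_n$ is either the family of all $S\subset\{1,\dots,N\}$, or the family of all $S$ with a prescribed cardinality, which may depend on $n$. Let $E_1<E_2<\cdots$ be the levels in the sector. For $k\ge2$, put
\[
\mathfrak g_j=\frac{(E_{j+1}-E_j,\ \dots,\ E_{j+k}-E_{j+k-1})}{E_{j+k}-E_j}.
\]
We say that \emph{the lowest $r=r_n$ levels have Poisson statistics} if, for every $k$ and every continuous function $F$ on the simplex,
\begin{equation}\label{poisson}
\frac1r\sum_{j=1}^{r-k}F(\mathfrak g_j)\ \longrightarrow\ \E F\Big(\frac{(e_1,\dots,e_k)}{e_1+\dots+e_k}\Big)\qquad\text{in probability},
\end{equation}
where the $e_i$ are independent standard exponential variables. This formulation does not depend on any unfolding of the spectrum.

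In \cite{MP} the potential is multiplied by a further factor $\sqrt n$, so that the hopping becomes a small perturbation. We omit this factor. Under \eqref{split} the spectrum splits into two bands, and each band approximates an Anderson model on the sites of one species. For $d\ge3$ and small $p$ and $\sigma_0$, the band near zero is expected to contain extended states. Nothing below depends on whether it does.

Let $\psi_i$ be the real normalised eigenfunctions. The Jacobian matrix of $V\mapsto\lambda$ is
\[
B_{xi}=\frac{\partial\lambda_i}{\partial V_x}=\psi_i(x)^2 .
\]
It is doubly stochastic, so its singular values are at most $1$. By Theorem~\ref{thm:det} below, it is almost surely invertible. Hence $\lambda$ has a density, and the levels $E_S$ are almost surely distinct.

\section{A criterion for Poisson statistics}\label{sec:crit}

If $B^{-1}$ were not too large, the eigenvalues could be moved independently of each other, and we would be close to the classical linear setting. The next proposition allows $B$ to degenerate in $m$ directions, provided that short signed sums of eigenvalues are not too small. Here and below, w.h.p.\ means with probability tending to one.

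\begin{prop}\label{prop}
Let $|a_n|\le N^{1/b}$; the value $a_n=0$ is allowed. Let $0<\gamma_1<\gamma<1$, and let $m=m_n\ge1$ and $K=K_n$ satisfy $m\log N=o(K)$ and $m\log N\le N^{\gamma_1}$. Suppose that w.h.p.
\begin{enumerate}
\item[(i)] at most $m$ singular values of $B$ are smaller than $\exp(-N^{\gamma_1})$;
\item[(ii)] $|\sum_i u_i\lambda_i|\ge\exp(-N^{\gamma_1})$ for all nonzero $u\in\{0,\pm1\}^N$ with $|\supp u|\le K$.
\end{enumerate}
Then the lowest $r$ levels have Poisson statistics, for any sectors $\mathcal F_n$ and any $r=r_n$ with $\exp(N^\gamma)\le r\le|\mathcal F_n|$.
\end{prop}

\begin{proof}
See Section~\ref{sec:prop}.
\end{proof}

\section{Main results}\label{sec:main}

Put
\[
\alpha=\min\Big\{b,\frac1{10d}\Big\},\qquad \tau=\frac{\alpha}{3d},\qquad \gamma=1-\frac\tau8 .
\]

\begin{thm}[Poisson statistics]\label{thm:main}
Let $d\ge1$, $p\in(0,1)$ and $\sigma_0,\sigma_1>0$, and assume \eqref{split}. For any sectors $\mathcal F_n$ and any $r=r_n$ with $\exp(N^\gamma)\le r\le|\mathcal F_n|$, the lowest $r$ levels have Poisson statistics.
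\end{thm}

The two hypotheses of Proposition~\ref{prop} are supplied by the following theorems.

\begin{thm}[Jacobian of the spectrum]\label{thm:det}
Let $|a_n|\le N^{1/b}$. Then $\det B\neq0$ almost surely, and w.h.p.
\[
|\det B|\ge\exp\big(-CN^{2-1/d}\log^2N\big).
\]
\end{thm}

\begin{thm}[Non-resonance]\label{thm:nr}
Assume \eqref{split}. Then w.h.p.
\[
\Big|\sum_iu_i\lambda_i\Big|\ge\exp\big(-N^{1-\tau/4}\big)
\]
for all nonzero $u\in\{0,\pm1\}^N$ with $|\supp u|\le N^{1-1/d+\tau/2}$.
\end{thm}

\begin{rem}
Theorem~\ref{thm:main} applies to the whole sector, if it is large enough, and to $r=\lfloor e^{sN}\rfloor$ for every admissible entropy per site $s>0$. By \eqref{poisson} with $k=2$, the mean ratio of the smaller to the larger of two adjacent gaps tends to $2\log2-1$. If $k=k_n\to\infty$ slowly enough, the empirical law of the unfolded gaps $k(E_{j+1}-E_j)/(E_{j+k}-E_j)$ tends to the standard exponential law.
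\end{rem}

\begin{rem}
The lower bound in \eqref{split} is used only in Theorem~\ref{thm:nr}. We do not prove that theorem for bounded $a_n$, and it is the only ingredient missing for the one-component Gaussian model. Relations between two eigenvalues in the localised regime were studied by Klopp \cite{Klopp}.
\end{rem}

\section{Proofs}\label{sec:proofs}

Constants $C,c>0$ may depend on $d,p,\sigma_0,\sigma_1,b$ and on a fixed integer $k$, when one is present. We always take $n$ large. Write $V_x=\kappa_xa_n+\sigma_{\kappa_x}\xi_x$, where $\kappa_x\in\{0,1\}$ is the \emph{species} of $x$ and $\xi_x$ is standard normal. We call $V_x-\kappa_xa_n$ the \emph{offset}, and denote the density of \eqref{law} by $\rho$. Let $H_\Lambda$ be the restriction of $H$ to $\Lambda$, and let $H^x=H_{Q_n\setminus\{x\}}$. Lattice distances are $\ell^1$ distances.

\subsection{Preliminary estimates}

W.h.p.\ all offsets are at most $C\sqrt{\log N}$ in modulus. Then the spectrum of every $H_\Lambda$ lies in two intervals of length $C\sqrt{\log N}$, centred at $0$ and $a_n$. We call them the \emph{bands}.

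\step{1. Counting eigenvalues.}
Let $\NN_I$ be the number of eigenvalues of $H_\Lambda$ in an interval $I$, and let $\rho^*(I)$ be the supremum of $\rho$ on the $3d$-neighbourhood of $I$. Then
\begin{equation}\label{minami}
\E\big[\NN_I(\NN_I-1)\cdots(\NN_I-k+1)\big]\le\big(2N|I|\rho^*(I)\big)^k .
\end{equation}
This is the argument of Combes, Germinet and Klein \cite{CGK}, with a weight. An eigenpair satisfies $\|(V-\lambda)\psi\|\le2d$. Hence at least half of the mass of $\psi$ lies on sites with $|V_x-\lambda|\le3d$, and
\[
\NN_I\le2\sum_x\one\{\operatorname{dist}(V_x,I)\le3d\}\,\langle\delta_x,\one_I(H_\Lambda)\delta_x\rangle .
\]
In the term with index $x$, bound $\NN_I-1$ by the count obtained after resampling $V_x$; this is allowed by interlacing. Then integrate over $V_x$ using \eqref{SA}. Induction on $k$ gives \eqref{minami}.

Take $k=2$ and cover the bands by overlapping intervals of length $2N^{-4}$. We find that, for any deterministic family of at most $3N$ sets $\Lambda$, w.h.p.
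\begin{equation}\label{gap}
\text{all spectral gaps of all these }H_\Lambda\text{ are at least }N^{-4}.
\end{equation}
The family will consist of $Q_n$, the sets $Q_n\setminus\{x\}$, and the sets of Section~\ref{sec:det}.

\step{2. Three elementary facts.}
The first two concern a symmetric matrix with gaps at least $N^{-4}$.
\begin{enumerate}
\item[(P)] A perturbation of norm $t\le N^{-5}$ changes each eigenvector by at most $CN^4t$.
\item[(Q)] If $\|\chi\|=1$ and $\|(H-\nu)\chi\|\le t\le N^{-5}$, then some eigenpair satisfies $|\lambda-\nu|\le t$ and $\|\psi-\chi\|\le4N^4t$.
\item[(M)] Let $y$ be a site, $G$ a function of the potential and $\mathcal B$ an event. Suppose that, at each point of $\mathcal B$, the function $G$ is $C^1$ in $V_y$ with $|\partial G/\partial V_y|\ge c$ throughout the $N^{-5}$-neighbourhood of the value $V_y$. Then $\P(\mathcal B,\ |G|\le t)\le CN^5t$.
\end{enumerate}
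For (M), condition on the species and on the other potentials, and cut $\R$ into intervals of length $N^{-5}$. On each interval that meets $\mathcal B$, the set $\{|G|\le t\}$ has measure at most $Ct$.

\subsection{Proof of Proposition~\ref{prop}}\label{sec:prop}

\step{1. Restriction to a small cube.}
Fix $\gamma_1<\gamma_2<\gamma_3<\gamma$, and put $\delta=\exp(-N^{\gamma_2})$ and $R=\exp(N^{\gamma_3})$. In the list
\[
N,\quad \exp(N^{\gamma_1}),\quad 1/\delta,\quad R,\quad r,
\]
each term eventually exceeds every fixed power of the preceding one.

Let $V^0$ have the law of the potential. Let the $J_x$ be independent of $V^0$ and of each other, with density $(1-|t|)_+$. The laws of $V^0$ and $V^0+\delta J$ differ by at most $CN\delta$ in total variation, so we may take $V=V^0+\delta J$. Condition on a value $V^0$ for which (i), (ii) and \eqref{gap} hold and the spectrum lies in the bands. All estimates below are uniform in such $V^0$. Now $V$ ranges over a cube $\mathcal C$ of side $2\delta$. On $\mathcal C$ the first and second derivatives of the $\lambda_i$ are bounded by $N^C$, and each $\lambda_i$ is $1$-Lipschitz in the supremum norm.

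\step{2. Degenerate sets.}
Let $\K$ be the span of the right singular vectors of $B(V^0)$ with singular values below $\exp(-N^{\gamma_1})$. Let $\Pi$ be the orthogonal projection onto $\K^\perp$. We identify a configuration $S$ with its indicator vector. A set $\{S_0,\dots,S_j\}$, $j\ge1$, is \emph{degenerate} if
\begin{equation}\label{deg}
\Big\|\Pi\sum_ic_iS_i\Big\|\le N^{-j}\quad\text{for some $c$ with }\sum_ic_i=0,\ \ \max_i|c_i|=1 .
\end{equation}
A set with no degenerate subset is \emph{regular}. Only sets of bounded size will occur.

If the set in \eqref{deg} is a minimal degenerate set, then $|c_i|\ge10N^{-j}$ for all $i$. This is clear for $j=1$. For $j\ge2$, a smaller coefficient could be transferred to another index, leaving a coefficient of modulus $1$ untouched. This would give \eqref{deg} for a proper subset, because $N^{-j}(1+10\sqrt N)\le N^{-(j-1)}$. Consequently each $S_i$ lies within $1/10$ of the span of $\K$ and the other elements.

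By a volume comparison, at most $(5\sqrt N)^{m'}$ vectors of $\{0,\pm1\}^N$ lie within $1/10$ of a subspace of dimension $m'$. Therefore
\begin{equation}\label{ext}
\text{a regular set has at most $R$ non-regular extensions by one element.}
\end{equation}

We also claim that, for $j\ge2$,
\begin{equation}\label{KTcount}
\text{any $r$ configurations contain at most $R^2r^{j-1/4}$ minimal degenerate sets of size $j+1$.}
\end{equation}
Round the vector $c$, and the projection of $\sum c_iS_i$ on $\K$, to points $c'$ and $v$ of suitable nets. There are at most $N^{C(m+1)}\le R$ pairs $(c',v)$. We can arrange that $|c_i'|\ge9N^{-j}$ and that every coordinate of $\sum c'_iS_i-v$ is at most $3N^{-j}$ in modulus.

Fix $c'$, $v$ and $S_3,\dots,S_j$, and complement those of $S_0,S_1,S_2$ whose coefficient is negative. In each coordinate, the admissible values of $(S_0,S_1,S_2)$ now form an antichain in $\{0,1\}^3$. After flipping bits, such an antichain lies in $\{000,101,011\}$ or in $\{000,111\}$. In coordinates of the second kind, replace the middle bit by $0$. This maps the admissible triples injectively to triples $(A_1,A_2,A_1\sqcup A_2)$ from a family of at most $3r$ sets. By the Kane--Tao inequality \eqref{KT}, there are at most $(3r)^{1.73}$ of them. This proves \eqref{KTcount}.

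\step{3. A deterministic family of levels.}
Let $\A(V)$ be the set of the $r$ lowest configurations in the sector, and let $\A=\A(V^0)$. Let $\SSS$ be obtained from $\A$ by deleting every $S$ that forms a degenerate pair with some $S'\in\A$ at Hamming distance greater than $K$. We show that
\begin{equation}\label{same}
|\SSS\,\triangle\,\A(V)|=o(r)\quad\text{uniformly in }V\in\mathcal C .
\end{equation}

Fix $u$ with $l=|\supp u|>K$, and suppose that $S,S+u\in\A$. At least $2^{l/2}$ configurations of the sector agree with $S$ off $\supp u$. They come in pairs that are complementary on $\supp u$. At $V^0$ the energies in each pair sum to $E_S+E_{S+u}$, so at least one member lies in $\A$. Different $S$ give disjoint families, so there are at most $2^{1-K/2}r$ such $S$. Since at most $(5\sqrt N)^m$ vectors $u$ are differences of degenerate pairs, $|\A\setminus\SSS|=o(r)$.

Next, the elements of $\A\setminus\A(V)$ have energies at $V^0$ within $2N\delta$ of the top level of $\A$. By (ii), their mutual Hamming distances exceed $K$. So all of them but at most one are at distance greater than $K/2$ from the ground state. From each of these we can make $\lfloor K/4\rfloor$ moves towards the ground state, each of which lowers the energy and changes at most two occupation numbers. The resulting paths are disjoint and lie in $\A$. Thus $|\A\setminus\A(V)|\le1+r/\lfloor K/4\rfloor$, and \eqref{same} follows.

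By (ii) and the definition of $\SSS$,
\begin{equation}\label{apart}
|E_S-E_{S'}|>\delta\ \text{ on }\mathcal C\quad\text{for every degenerate pair }S,S'\in\SSS .
\end{equation}

\step{4. Regular sets.}
Let $\{S_0,\dots,S_k\}$ be regular, and put $\Phi=(E_{S_i}-E_{S_0})_{i=1}^k$. The gradients of its components at $V^0$ are $B(V^0)(S_i-S_0)$. The matrix they form has least singular value at least $cN^{-k}\exp(-N^{\gamma_1})$. By the Cauchy--Binet formula, some $k\times k$ submatrix has least singular value at least $\exp(-CN^{\gamma_1})$. A \emph{slice} is a section of $\mathcal C$ on which only the corresponding $k$ potentials vary.

The derivative of $\Phi$ varies by at most $N^C\delta$ on $\mathcal C$. So on each slice $\Phi$ is a diffeomorphism onto its image, and
\begin{equation}\label{bilip}
|\Phi(V)-\Phi(V')|\ge\delta|V-V'|.
\end{equation}
The density of $V$ on a slice is Lipschitz and vanishes on the boundary. A change of variables therefore gives:
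\begin{equation}\label{dens}
\text{$\Phi$ has a density that is bounded by $R$ and is $R$-Lipschitz.}
\end{equation}

For $1/r\le y\le\delta$, we deduce that
\begin{equation}\label{bad}
\E\,\#\{\text{non-regular $(k+1)$-subsets of $\SSS$ with energy range}\le y\}\le R^Cr^{3/4}(ry)^{k-1}.
\end{equation}
Indeed, by \eqref{apart}, such a subset contains a minimal degenerate set with at least three elements. Remove one element from that set and extend the rest to a maximal regular subset, of size $j\le k$. By \eqref{KTcount} and \eqref{ext}, there are at most $R^Cr^{j-1/4}$ choices in all. By \eqref{dens}, each has probability at most $R(2y)^{j-1}$.

\step{5. The local density of levels.}
Choose a root $S_0$ uniformly in $\SSS$, independently of $V$. Put
\[
X_S=E_S-E_{S_0},\qquad Z(y)=\#\{S\in\SSS\setminus\{S_0\}:|X_S|\le y\},\qquad \omega(y)=\frac{Z(y)}{2y}.
\]
Let $y_1=r^{-3/5}$, $y_2=r^{-4/5}$ and $\omega_i=\omega(y_i)$. By \eqref{apart} and \eqref{dens}, $\E Z(y)\le2Rry$ for $y\le\delta$. Moreover, for $y,y'\in[y_2,2y_1]$,
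\begin{equation}\label{var}
\E\big(\omega(y)-\omega(y')\big)^2\le R^C\big(r^2y_1+r/y_2\big)\le R^Cr^{9/5}.
\end{equation}
To see this, write the difference as $\sum_S\varphi(X_S)$, where $\int\varphi=0$, $\int|\varphi|\le2$ and $|\varphi|\le1/y_2$. In the square, each regular triple contributes at most $CRy_1$ by \eqref{dens}. Each diagonal term and each minimal degenerate triple contributes at most $2R/y_2$. The number of the latter is bounded by \eqref{KTcount}. All other terms vanish by \eqref{apart}. Averaging over the root gives \eqref{var}.

All energies lie in $[-N^C,N^C]$. Cutting this interval into pieces of length $y_1$ shows that $\omega_1\ge r/R$ for all but $o(r)$ roots.

Given the root, let $G\subset\mathcal C$ be the set on which
\begin{itemize}
\item $V$ is at distance at least $\delta/N^2$ from $\partial\mathcal C$;
\item $\omega_1\ge r/R$ and $Z(R^2y_2)\le R^4ry_2$;
\item $|\omega(y)-\omega_1|\le r^{0.95}$ for $y=y_2$ and $y=y_1\pm R^2y_2$.
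\end{itemize}
Then $\P(G)\to1$. Let $G'$ and $G''$ be the Euclidean $Ry_2$- and $2Ry_2$-neighbourhoods of $G$. Within distance $2Ry_2$ of a point of $G$, every $X_S$ moves by less than $R^2y_2/2$. Hence $\omega_1$ changes there by a factor $1+o(1)$, and $\omega_2/\omega_1\le2R^5$ on $G''$. By \eqref{var}, $|\omega_2-\omega_1|\le r^{0.95}$ outside an event of probability $R^Cr^{-0.1}$. It follows that
\begin{equation}\label{UI}
\E\big[(\omega_2/\omega_1)^k;\,G''\big]\le1+o(1).
\end{equation}

\step{6. Factorial moments.}
Fix a bounded box $\mathfrak B\subset\R^k$. Consider the ordered tuples $(S_1,\dots,S_k)$ from $\SSS$ that form a regular set of size $k+1$ together with $S_0$. Let $T$ count those with $\omega_1\Phi\in\mathfrak B$, and let $U$ count those with $\Phi\in[-y_2,y_2]^k$. Always $U\le Z(y_2)^k$. On $G$ we have $U=(1+o(1))(2y_2\omega_1)^k$, by \eqref{ext}.

For a given root, tuple and slice, the \emph{cell} is the part of the slice where $\Phi\in[-y_2,y_2]^k$. By \eqref{bilip}, its diameter is at most $Ry_2$. Suppose that the cell meets $G'$. Then it lies in $G''$ and is far from $\partial\mathcal C$, so $\Phi$ maps it onto $[-y_2,y_2]^k$. The density of $V$, the Jacobian of $\Phi$ and $\omega_1$ are constant on it up to factors $1+o(1)$. Thus, conditionally on the slice,
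\[
\P(\omega_1\Phi\in\mathfrak B;\ \text{cell})=(|\mathfrak B|+o(1))\,\E\big[(2y_2\omega_1)^{-k};\ \text{cell}\big].
\]
Sum this first over the cells that meet $G$, all of which lie in $G'$, and then over those that meet $G'$. We get
\[
(|\mathfrak B|+o(1))\,\E\Big[\frac U{(2y_2\omega_1)^k};G\Big]\le\E[T;G']\le(|\mathfrak B|+o(1))\,\E\big[(\omega_2/\omega_1)^k;G''\big].
\]
By \eqref{UI}, $\E[T;G']\to|\mathfrak B|$. Non-regular tuples contribute at most $R^Cr^{-1/4}$ on $G'$, by \eqref{bad} with $y=CR/r$. So on $G'$ all factorial moment measures of $\sum_{S\ne S_0}\delta_{\omega_1X_S}$ converge to Lebesgue measure. Since $\P(G')\to1$, this point process converges in law to the unit Poisson process.

\step{7. Conclusion.}
By \eqref{same}, all but $o(r)$ blocks of $k+1$ consecutive levels are common to $\SSS$ and $\A(V)$. Hence, for $j$ uniform in $\{1,\dots,r-k\}$ and for every $k$, the vector $\mathfrak g_j$ has the limit law appearing in \eqref{poisson}.

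Finally, fix $l$. Up to $O(l/r)$, the left side of \eqref{poisson} is the average over $j$ of $l^{-1}\sum_{i<l}F(\mathfrak g_{j+i})$. Apply the convergence just proved with $k+l$ in place of $k$, and let $l\to\infty$. The law of large numbers for the sequence $(e_i)$ gives \eqref{poisson} in $L^1$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:det}

\step{1. Adding one site.}
Let $|\Lambda|=s$, and let $B_\Lambda$ be the Jacobian matrix for $H_\Lambda$. Let $\mathsf e_1,\dots,\mathsf e_s$ be the elementary symmetric functions of the eigenvalues of $H_\Lambda$. The chain rule gives
\[
|\det B_\Lambda|=\frac{|\mathcal J_\Lambda|}{\prod_{i<j}(\lambda_j-\lambda_i)},\qquad\mathcal J_\Lambda=\det\Big(\frac{\partial\mathsf e_k}{\partial V_x}\Big)_{k,x}.
\]
This polynomial map is the one in the additive inverse eigenvalue problem \cite{Fr}.

Let $\Lambda'=\Lambda\setminus\{y\}$. Each $\mathsf e_k$ is a sum of principal minors, so it is affine in $V_y$, with slope the function $\mathsf e'_{k-1}$ of $H_{\Lambda'}$. The column $y$ of the determinant therefore has degree $0$ in $V_y$, and the other columns have degree at most $1$. Since $\mathsf e_0'=1$, the coefficient of $V_y^{s-1}$ in $\mathcal J_\Lambda$ is $\pm\mathcal J_{\Lambda'}$. By induction, $\mathcal J_\Lambda$ is a nonzero polynomial. So is the discriminant of $H_\Lambda$, as one sees by taking widely separated potentials. This proves the first assertion.

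Outside an event of probability $CN^{-3}$, the value $V_y$ is at distance at least $N^{-4}$ from all roots of $\mathcal J_\Lambda$. Then $|\mathcal J_\Lambda|\ge N^{-4s}|\mathcal J_{\Lambda'}|$.

Let $\mu_i$ be the eigenvalues of $H_{\Lambda'}$. By interlacing, $\lambda_j-\lambda_i\le\mu_j-\mu_{i-1}$ for $2\le i<j\le s-1$. The at most $2s$ remaining differences of the $\lambda_i$ are at most $N^C$. The unused differences $\mu_{i+1}-\mu_i$ are at least $N^{-4}$ by \eqref{gap}. Consequently
\begin{equation}\label{add}
|\det B_\Lambda|\ge N^{-Cs}\,|\det B_{\Lambda'}|.
\end{equation}

\step{2. Nested dissection.}
We order the sites as in George's method \cite{Ge}. Split a box with $s$ sites by removing a middle layer orthogonal to its longest side. The layer has at most $s^{1-1/d}$ sites, and each of the two remaining boxes has at most $s/2$. These boxes do not interact, so $|\det B|$ for their union is the product of the two determinants. Restore the layer one site at a time using \eqref{add}, and argue recursively. There are $N$ additions in total, so w.h.p.\ \eqref{add} holds for all of them. Hence
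\[
-\log|\det B|\le C\log N\sum_{0\le l\le\log_2N}2^l\,(2^{-l}N)^{2-1/d}\le CN^{2-1/d}\log^2N.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:nr}}

Put
\[
W=|a_n|,\qquad\theta=N^{1-\tau/4},\qquad K=N^{1-1/d+\tau/2},\qquad D=N^{(1-\alpha/2)/d},\qquad\epsilon=N^{-10}.
\]
There are at most $(2N+1)^K$ vectors $u$ to consider. We will use repeatedly that
\begin{equation}\label{slow}
\rho(E+s)=\rho(E)N^{o(1)}\quad\text{for $E$ in the bands and }|s|\le(\log N)^{1/3}.
\end{equation}
The plan is to study $\sum u_i\lambda_i$ as an analytic function of a single potential $V_x$. The site $x$ will be weakly coupled to the rest of the system, and close to one of the eigenpairs in $\supp u$, both in space and in energy. The last step uses Cartan's estimate, which Dietlein and Elgart \cite{DE} applied to one-particle level spacings.

\step{1. Pinned eigenvalues.}
Say that $\lambda_i$ is \emph{pinned} at $y$ if $\psi_i(y)^2\ge2/3$. If this holds and $u_i\ne0$, then
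\[
\Big|\frac{\partial}{\partial V_y}\sum_ju_j\lambda_j\Big|=\Big|\sum_ju_j\psi_j(y)^2\Big|\ge\frac23-\frac13 .
\]
By (P), (M) and a union bound over $u$ and $y$, the theorem holds for all $u$ whose support contains a pinned eigenvalue. Here we use $K\log N=o(\theta)$.

W.h.p.\ every eigenvalue with $\rho(\lambda)<N^{\alpha-1}$ is pinned. Indeed, since $\alpha<1/4$, w.h.p.\ the sites with $\rho(V_x)\le N^{2\alpha-1}$ are at mutual distances greater than $\log N$. By \eqref{slow}, they include the set $T=\{x:|V_x-\lambda|\le(\log N)^{1/3}\}$. The eigenvalue equation shows that $\psi$ has mass $1-o(1)$ on $T$, and that
\[
|\psi(y)|\le\big(2d(\log N)^{-1/3}\big)^{\operatorname{dist}(y,T)} .
\]
Choose $x\in T$ with $\psi(x)^2\ge1/(2N)$, and restrict $\psi$ to the ball of radius $\frac13\log N$ about $x$. The result is an approximate eigenvector whose error is smaller than any power of $N$. By (Q), $\psi$ has mass $1-o(1)$ in this ball. The only point of $T$ in the ball is $x$, so $\psi(x)^2=1-o(1)$.

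\step{2. A lower bound on eigenfunctions.}
W.h.p., for all $i$ and all sites $x_0\neq x$,
\begin{equation}\label{lower}
\psi_i(x_0)^2\ge1/N\quad\Longrightarrow\quad|\psi_i(x)|\ge N^{-C|x-x_0|}.
\end{equation}
By Cramer's rule, $\psi_i(x)/\psi_i(x_0)=\pm q(\lambda_i)$. Here $q(E)=P(E)/\det(H^{x_0}-E)$, and $P(E)$ is the minor of $H-E$ without row $x_0$ and column $x$. The function $q$ does not depend on $V_{x_0}$. By \eqref{SA}, it suffices to show, for each fixed $E$ in the bands, that
\[
\P\big(|q(E)|<N^{-C|x-x_0|}\big)\le CN^{-8}.
\]

Let $\Gamma$ be a shortest path from $x_0$ to $x$. Let $\partial\Gamma$ be the set of its outer neighbours, and $O$ the set of all remaining sites. The minor $P$ is affine in each $V_y$, $y\in\partial\Gamma$. The coefficient of $\prod_{y\in\partial\Gamma}V_y$ is $\pm\det(H_O-E)$, because the corner minor of a path is $\pm1$. Exposing these variables one at a time gives
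\[
|P|\ge\epsilon^{|\partial\Gamma|}\,|\det(H_O-E)|
\]
outside an event of probability $CN\epsilon$.

To obtain $\det(H^{x_0}-E)$, add the sites of $(\Gamma\cup\partial\Gamma)\setminus\{x_0\}$ to $O$ one at a time. Each addition multiplies the determinant by a Schur complement. By \eqref{minami} with $k=1$, the point $E$ is at distance at least $\epsilon$ from all the intermediate spectra, outside an event of probability $CN^2\epsilon$. Each Schur complement is then at most $N^C$, apart from the negligible event that an offset exceeds $N$. Since $|\Gamma\cup\partial\Gamma|\le C|x-x_0|$, we obtain \eqref{lower}.

\step{3. Cavities.}
Let $L=\lceil50/b\rceil$. The \emph{inner shell} of $x$ is $\{y:1\le|y-x|\le L\}$, enumerated in a fixed order. Its \emph{outer shell} is $\{y:L<|y-x|\le2L\}$. Call $x$ a \emph{cavity} if both shells lie in $Q_n$ and the following conditions hold.
\begin{itemize}
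\item The inner shell has the species opposite to that of $x$, and its $l$-th site has offset in $[200dl,\,200dl+1]$.
\item The outer shell has the species of $x$, and its offsets lie in $[0,1]$.
\end{itemize}
These conditions do not involve the offset of $x$. Given the species of $x$, they have probability at least $c$. The band of the species of $x$ is called its \emph{own} band, and the other band is called \emph{foreign}.

Restrict $H$ to the two shells. For each inner site $y$, this operator has an eigenpair $(\nu_y,\chi_y)$ with $|\nu_y-V_y|\le2d$ and $\chi_y(y)^2\ge0.99$. The number $\nu_y$ is at distance at least $1$ from the other eigenvalues. Thus $\nu_y$ and $\chi_y$ have bounded derivatives with respect to the potentials. All remaining eigenvalues lie in the own band.

By the eigenvalue equation, an eigenvector from one band decays by a factor $4d/W$ at each step into the other species. Let $Y$ be the set of neighbours of $x$. Then the $\chi_y$ are $O(N^{-50})$ on the outermost layer, and the remaining eigenvectors are $O(N^{-50})$ on $Y$. Therefore
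\[
\Big\|\one_Y-\sum_yc_y\chi_y\Big\|\le CN^{-50},\qquad c_y=\langle\one_Y,\chi_y\rangle .
\]

Let $(\mu_j,\varphi_j)$ be the eigenpairs of $H^x$, and put $w_j=\langle\one_Y,\varphi_j\rangle^2$. By (Q), each $(\nu_y,\chi_y)$ is within $N^{-45}$ of one of these pairs. Call all the other indices $j$ \emph{light}. By orthogonality, a light index satisfies
\begin{equation}\label{light}
w_j\le N^{-80},\qquad\varphi_j(y)^2\le0.02\quad\text{for all inner sites }y .
\end{equation}

In the same way, $H$ has an eigenvalue pinned at each inner site; apply (Q) to the restriction of $H$ to the ball of radius $2L$. It also has one pinned at $x$; use the ball of radius $L$.

Finally, define
\[
g(z)=z+\sum_y\frac{c_y^2}{\nu_y-z}.
\]
On the own band, $g(z)=z+O(1/W)$ and $1\le g'\le2$.

\step{4. Dependence on the potential of a cavity.}
Regard $t=V_x$ as a complex variable. The eigenvalue equation is
\[
h(z)=t,\qquad h(z)=z+\sum_j\frac{w_j}{\mu_j-z}.
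\]
For a light $j$, let $h_j$ be $h$ with its $j$-th term removed, and put
\[
t_j=h_j(\mu_j),\qquad\varrho_j=N^{10}\sqrt{w_j}\le N^{-30}.
\]
We call the disc $\{|t-t_j|<\varrho_j\}$ the \emph{hole} of $j$. By \eqref{gap} and Step~3,
\begin{equation}\label{tj}
|t_j-g(\mu_j)|\le N^{-30}.
\end{equation}

We have $|h_j'|\le N^9$ for $|z-\mu_j|\le N^{-4}/2$. Apply Rouch\'e's theorem to $(z-\mu_j)(t-h_j(z))+w_j$ on the circle $|z-\mu_j|=\sqrt{w_j}$. For $t$ outside the hole, there is exactly one root $z_j(t)$ inside this circle. It is analytic in $t$, and
\begin{equation}\label{branch}
|z_j(t)-\mu_j|\le\frac{2w_j}{|t-t_j|},\qquad z_j(t)=\mu_j-\frac{w_j}t+O(t^{-2})\quad(t\to\infty).
\end{equation}
If $w_j=0$, we set $z_j\equiv\mu_j$ and there is no hole.

A point is \emph{free} if it is at distance at least $\epsilon$ from every $t_j$. The $t_j$ do not depend on $V_x$, so w.h.p.\ $V_x$ is free for every cavity $x$. The eigenvector $\psi$ for the eigenvalue $z_j(V_x)$ is proportional to $\delta_x-(H^x-z_j)^{-1}\one_Y$ when $w_j>0$, and equals $\varphi_j$ otherwise. Hence
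\begin{equation}\label{psix}
|\psi(x)|\le2\sqrt{w_j}/\epsilon ,
\end{equation}
and $\psi$ is within $o(1)$ of $\pm\varphi_j$. By \eqref{light}, it is not pinned at $x$ or at an inner site. Counting eigenvalues, we conclude that \emph{every unpinned eigenvalue of $H$ equals $z_j(V_x)$ for a light $j$.}

\step{5. Position of the holes.}
Call a light $j$ own or foreign according to the band of $\mu_j$. Suppose that $j$ is foreign and that $t_j$ is within distance $100$ of the own band. Then $|g(\mu_j)-\mu_j|\ge W/2$. So $|\nu_y-\mu_j|\le C/W$ for some inner site $y$, and
\begin{equation}\label{foreign}
\nu_y-\mu_j=\frac{c_y^2}{g(\mu_j)-\mu_j-\sum_{y'\ne y}c_{y'}^2/(\nu_{y'}-\mu_j)} .
\end{equation}
The denominator is at least $W/3$ in modulus. In particular, $\rho(\mu_j)\ge c$. Also, two such indices with the same $y$ satisfy
\begin{equation}\label{contract}
|\mu_j-\mu_{j'}|\le CW^{-2}\big(|t_j-t_{j'}|+N^{-30}\big).
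\end{equation}

The following three statements hold w.h.p.

(a) \emph{For every cavity, every own $i$ and every light $j\ne i$, we have $|t_i-t_j|\ge N^{-9}$.}

For own $j$, this follows from \eqref{gap} and \eqref{tj}. Suppose that it fails for a foreign $j$. Let $G$ be the difference of the two sides of \eqref{foreign}, with $g(\mu_j)$ replaced by $g(\mu_i)$. Then $|G|\le N^{-9}$. Now vary $V_y$ by at most $N^{-5}$. The derivative of $\nu_y$ is at least $0.99$. That of $\mu_j$ is at most $0.03$, by \eqref{light} and (P). That of the fraction is $O(1/W)$, since $\mu_i$ and $\mu_j$ are $1$-Lipschitz. By (M), the probability is at most $CN^{-4}$ for each of the $O(N^3)$ choices of $(x,y,i,j)$.

(b) \emph{Every interval $I$ with $|I|\le1$ and $N|I|\rho^*(I)\le N^{-\alpha/2}$ contains at most $C$ eigenvalues of each $H^x$.}

For $H$, apply \eqref{minami} with $k=\lceil10/\alpha\rceil$ to the intervals that meet the bands and have endpoints in $N^{-2}\Z$. For $H^x$, use interlacing.

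(c) \emph{For every site $x_0$ and every $\lambda$ in the bands with $\rho(\lambda)\ge N^{\alpha-1}$, there is a cavity $x$ whose own band contains $\lambda$, such that}
\[
|x-x_0|\le D,\qquad|V_x-g(\lambda)|\le\ell(\lambda):=N^{\alpha-1}/\rho(\lambda).
\]

Indeed, there are $cD^d=cN^{1-\alpha/2}$ disjoint balls of radius $2L$ in $Q_n$ within distance $D$ of $x_0$. Their centres independently meet these requirements, with $\ell/2$ in place of $\ell$, with probability at least $N^{\alpha-1-o(1)}$. This uses \eqref{slow}, and the fact that $g$ does not depend on $V_x$. Take a union bound over $x_0$ and over a grid of values of $\lambda$ with mesh $N^{-2}$.

\step{6. Propagation of smallness.}
Let $F$ be analytic with $|F|\le1$ outside some of the holes. Write $\mathbb D(z,a)$ for a disc in the complex plane, and put
\[
M(z,a)=-\sup_{\mathbb D(z,a)}\log|F|,\qquad M(z)=M(z,\epsilon/4).
\]

\begin{lem}\label{lem}
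Let $N^{-2}\le R_0\le100$. Suppose that the holes of $F$ that meet $\mathbb D(z_0,R_0)$ satisfy $\sum_j1/\log(1/\varrho_j)\le C/\log N$. Then $M(z')\le N^{o(1)}M(z)$ for all free $z,z'\in\mathbb D(z_0,R_0/10)$.
\end{lem}

\begin{proof}
Put $s=\exp(-(\log N)^{1/3})$. First consider discs
\[
\mathbb D(\zeta,a),\ \mathbb D(\zeta',a')\subset\mathbb D(\zeta',R'/2),\qquad\mathbb D(\zeta',R')\subset\mathbb D(z_0,R_0),
\]
with $R'\ge\epsilon$ and $a,a'\ge csR'$. Assume that $\zeta$ and $\zeta'$ are at distances at least $4a$ and $4a'$, respectively, from all the $t_j$. Define
\[
U(v)=\log\frac{R'}{|v-\zeta'|}-\sum_j\frac{\log(R'/a')}{\log(3R'/\varrho_j)}\,\log\frac{3R'}{|v-t_j|},
\]
where the sum is over the holes of $F$ that meet $\mathbb D(\zeta',R')$. Remove these holes and $\mathbb D(\zeta',a')$ from $\mathbb D(\zeta',R')$. On what remains, $U$ is harmonic. It is at most $\log(R'/a')$ on $\partial\mathbb D(\zeta',a')$, and at most $0$ on the rest of the boundary. On $\mathbb D(\zeta,a)$ the sum is at most $C\log^2(1/s)/\log N=o(1)$, so $U\ge1/2$ there. The maximum principle gives $\log|F|\le-M(\zeta',a')\,U/\log(R'/a')$, and hence
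\[
M(\zeta',a')\le C\log(1/s)\,M(\zeta,a).
\]

Now move vertically from $z$, away from the real axis, through the points at distances $\epsilon s^{-l}$, $l=1,2,\dots$, using the radii $\epsilon s^{-l}/4$. Stop at a distance between $sR_0/20$ and $R_0/20$. Do the same from $z'$. Since the $t_j$ are real, the inequality above applies in both directions to consecutive discs. It also applies to the two final discs, with $R'=0.8R_0$. The resulting chain has $O((\log N)^{2/3})$ links, so the total factor is $N^{o(1)}$.
\end{proof}

\step{7. Conclusion.}
Work on the events above, and let $u\ne0$ be supported on unpinned eigenvalues. Choose $i\in\supp u$ for which $\rho(\lambda_i)$ is largest. By Step~1, $\ell:=\ell(\lambda_i)\le1$. Let $x_0$ be a maximum point of $|\psi_i|$, and let $x$ be the cavity given by (c) for $x_0$ and $\lambda_i$. Put $t=V_x$.

By Step~4, we may relabel $u$ by the light indices of $x$. Then
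\[
\sum_ju_j\lambda_j=N^{C}F(t),\qquad F=N^{-C}\sum_ju_jz_j,
\]
where $C$ is chosen so that $|F|\le1$ outside the holes of $\supp u$. The index $i$ is own. By (c), \eqref{tj}, \eqref{lower} and \eqref{psix},
\begin{equation}\label{target}
|t-t_i|\le2\ell,\qquad w_i\ge N^{-CD}.
\end{equation}

We count the holes of $F$ in $\mathbb D(t,40\ell)$. Put $\eta=\ell N^{-2\alpha}$. By (b), \eqref{slow} and \eqref{tj}, any subinterval of length $3\eta$ contains at most $C$ own centres $t_j$. So there are at most $CN^{2\alpha}$ own holes. If there is a foreign hole, then $\rho(\lambda_i)\ge c$ by Step~5 and the choice of $i$. In that case $\ell\le CN^{\alpha-1}$. Since $W\ge N^{\alpha}$, \eqref{contract} and (b) show that there are at most $C$ foreign holes.

Let $j\in\supp u$ be own. By (a), the circle $|z-t_j|=2\epsilon$ consists of free points and encloses no other hole. By \eqref{branch}, the integral of $F$ over this circle has modulus $2\pi N^{-C}w_j$. So the circle contains a point $z$ with
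\begin{equation}\label{seed}
M(z)\le\log(1/w_j)+C\log N .
\end{equation}
There are now two cases.

\emph{Case 1: every own $j\in\supp u$ with $|t_j-t|\le31\ell$ has $w_j\le\exp(-N^{3\alpha})$.} The own holes then contribute $O(N^{-\alpha})$ to the sum in Lemma~\ref{lem}, so the lemma applies in $\mathbb D(t,30\ell)$. By \eqref{seed} for $j=i$ and \eqref{target}, $M(t)\le DN^{o(1)}$.

\emph{Case 2: some such $j$ has $w_j>\exp(-N^{3\alpha})$.} The discs $\mathbb D(t_j,\eta)$ and $\mathbb D(t,\eta)$ meet at most $C$ holes of $F$, so the lemma applies in each. The first disc and \eqref{seed} give $M(t_j+\mathrm i\eta/20)\le N^{3\alpha+o(1)}$.

The half-plane $\operatorname{Im}z>N^{-30}$ contains no holes. Its Green function with pole $t+\mathrm i\eta/20$ is at least $c(\eta/\ell)^2=cN^{-4\alpha}$ on $\mathbb D(t_j+\mathrm i\eta/20,\epsilon/4)$. It is at most $C\log N$ on the circle of radius $\epsilon/4$ about the pole. The maximum principle gives $M(t+\mathrm i\eta/20)\le N^{7\alpha+o(1)}$. The lemma in the second disc then gives $M(t)\le N^{7\alpha+o(1)}$.

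In both cases,
\begin{equation}\label{Lambda}
M(V_x)\le M_*:=N^{1/d-\tau}.
\end{equation}

It remains to take a union bound. Fix $x$, and condition on the species and on all potentials except $V_x$. This determines the light indices and the functions $z_j$. Fix a vector $u$ indexed by the light indices. Cut $\R$ into intervals of length $\epsilon/4$, and apply Cartan's estimate \eqref{cartan} to each interval that contains a free point $t$ with $M(t)\le M_*$. We obtain
\[
\P\big(V_x\text{ is free},\ M(V_x)\le M_*,\ |F(V_x)|\le e^{-\theta}\big)\le Ce^{-c\theta/M_*}.
\]
There are at most $N(2N+1)^K$ choices of $x$ and $u$. Since $\theta/M_*=N^{1-1/d+3\tau/4}$ is much larger than $K\log N$, the sum of these probabilities tends to zero. Together with \eqref{Lambda} and Step~1, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take
\[
\gamma_1=1-\tau/4,\qquad m=N^{1-1/d+\tau/4}\log^3N,\qquad K=N^{1-1/d+\tau/2}.
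\]
Then $\gamma_1<\gamma$, $m\log N=o(K)$ and $m\log N\le N^{\gamma_1}$. All singular values of $B$ are at most $1$. So, by Theorem~\ref{thm:det}, w.h.p.\ at most $CN^{2-1/d-\gamma_1}\log^2N\le m$ of them are below $\exp(-N^{\gamma_1})$. This is hypothesis (i) of Proposition~\ref{prop}. Hypothesis (ii) is Theorem~\ref{thm:nr}. \qed

\appendix
\section{Previous research}\label{app}

Apart from elementary perturbation theory and the method of moments, the proofs use three known results.

\begin{enumerate}
\item \emph{Spectral averaging} \cite{SW}. For a self-adjoint operator $H_0$, a unit vector $v$ and a Borel set $I\subset\R$,
\begin{equation}\label{SA}
\int_\R\big\langle v,\one_I\big(H_0+t\langle v,\cdot\rangle v\big)v\big\rangle\,dt=|I| .
\end{equation}

\item \emph{Cartan's estimate} \cite[Lecture 11]{Levin}. Let $F$ be analytic with $|F|\le1$ on $\mathbb D(0,3a)$, and suppose that $\sup_{\mathbb D(0,a)}|F|\ge e^{-M_*}$ with $M_*\ge1$. Then, with absolute constants,
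\begin{equation}\label{cartan}
\big|\{t\in[-a,a]:|F(t)|\le e^{-\theta}\}\big|\le Ca\,e^{-c\theta/M_*},\qquad\theta>0 .
\end{equation}

\item \emph{The Kane--Tao inequality} \cite{KT}. For any finite family $\mathcal X$ of finite sets,
\begin{equation}\label{KT}
\#\{(A_1,A_2,A)\in\mathcal X^3:\ A=A_1\sqcup A_2\}\le|\mathcal X|^{3/\log_3(27/4)}\le|\mathcal X|^{1.73}.
\end{equation}
\end{enumerate}

The use of factorial moments, with a separate treatment of linearly dependent configurations, goes back to \cite{BCP,BCMN1,BK}. In those papers the levels are rescaled by a deterministic factor. It is shown in \cite{BCMN2} that Poisson convergence with such a factor can fail away from the centre of the spectrum, even for linear models. This does not conflict with Theorem~\ref{thm:main}, since the statistics in \eqref{poisson} are invariant under a random change of scale.

\end{document}
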